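# Model-Free Exploration in Low-Rank MDPs at Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exploration in Low-Rank MDPs when the learner has a class $\Phi$ containing the state-action features but no model of the next state. Let $\beta=d+\log(|\Phi|/\delta)$. The VoX algorithm of Mhammedi, Block, Foster and Rakhlin learns a $(\frac1{8Ad},\varepsilon)$-policy cover from $\widetilde O(A^2d^{13}H^6\beta/\varepsilon^2)$ episodes. We give an oracle-efficient algorithm that achieves the same coverage with $\widetilde O(Ad^2(d+H)H^4\beta/\varepsilon)$ episodes. A lower bound shows that the dependence on $\varepsilon$, $A$ and $\log|\Phi|$ is optimal up to logarithms. A variant restricted to VoX's least-squares objectives also improves on VoX. As an application, we obtain reward-free learning with leading term $\widetilde O(AdH^2\beta/\varepsilon^2)$, which matches a known lower bound up to logarithms and the additive $d$ in $\beta$.

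## 1 Introduction

An agent exploring a large state space must learn a representation while deciding where to collect data. The Low-Rank MDP (Agarwal et al., 2020) is a standard model for this problem. Its transition densities factor as $\mu^\star_{h+1}(x')^\top\phi^\star_h(x,a)$, where both $d$-dimensional maps are unknown. A *model-free* learner is given only a class $\Phi$ containing $\phi_h^\star$.

Mhammedi et al. (2023) gave the first oracle-efficient model-free algorithm for general Low-Rank MDPs. To our knowledge, their bound is still the best of its kind. Learners that can also model $\mu^\star$ do much better: Huang and Cheng (2026) recently attained the minimax rate for a known reward. This leaves two questions.

1. How many episodes does a policy cover require? In particular, is the rate $1/\varepsilon^2$ necessary?
2. Can an oracle-efficient learner reach the minimax rate without modeling $\mu^\star$? Mhammedi et al. list this as an open problem.

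**Contributions.** We introduce EnvEx ("Envelope Exploration"), which needs only the statistical assumptions of VoX.

- With a logarithmic loss, EnvEx learns a cover at rate $1/\varepsilon$, with linear dependence on $A$, and with $d^3$ in place of $d^{13}$ (Theorem 3.1(a)). Theorem 3.2 gives a lower bound.
- That version changes the optimization oracle. With VoX's squared loss and discriminator class, EnvEx still replaces $A^2d^{13}H^6$ by $(A^2+d)d^4H^5$ (Theorem 3.1(b)).
- For small $\varepsilon$ and $\log|\Phi|\gtrsim d$, the answer to the second question is yes, even if the reward is revealed after exploration (Theorem 3.3).

**Organization.** Section 2 gives the setting. Section 3 presents the algorithm and its guarantees, and Section 4 discusses what remains open. All proofs are in the appendix.

*Table 1. Episode counts up to logarithms, with total reward scaled to at most one. $\Theta$ is a class of full transition kernels. All algorithms shown are oracle-efficient.*

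| | Model-free | Task | Episodes |
|---|---|---|---|
| VoX (Mhammedi et al., 2023) | yes | cover | $A^2d^{13}H^6\beta/\varepsilon^2$ |
| **EnvEx, square mode** | yes | cover | $(A^2+d)d^4H^5\beta/\varepsilon^2$ |
| **EnvEx, log mode** | yes | cover | $Ad^2(d+H)H^4\beta/\varepsilon$ |
| **Lower bound** | | cover | $Ad\log\lvert\Phi\rvert/\varepsilon$ |
| Huang and Cheng (2026), upper and lower bounds | no | known reward | $AdH^2\log\lvert\Theta\rvert/\varepsilon^2$ |
| **EnvEx with planning** | yes | reward-free | $AdH^2\beta/\varepsilon^2+Ad^2(d+H)H^5\beta/\varepsilon$ |

## 2 Problem Setting

### 2.1 Low-Rank MDP Model

The state space has disjoint layers $\mathcal X_1,\dots,\mathcal X_H$, and there are $A$ actions. We write $z=(x,a)$. The initial state has a fixed unknown law. Given $z_h=z$, the next state has density $\mu^\star_{h+1}(\cdot)^\top\phi^\star_h(z)$ with respect to a $\sigma$-finite measure $\nu$.

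**Policies and occupancy measures.** Policies are Markov and may be randomized. We write $\mathbb E^\pi$ for expectation under $\pi$, and $d^\pi(x)$ for the density of $x_h$ at $x\in\mathcal X_h$. For a distribution $P$ over policies, $\mathbb E^P$ and $d^P$ are the averages over $\pi\sim P$. The distribution $P\circ_h\pi_{\rm unif}$ follows $\pi\sim P$ before layer $h$ and acts uniformly from layer $h$ on.

### 2.2 Online Reinforcement Learning and Reward-Free Exploration

In each episode the learner executes a policy and observes its trajectory.

**Definition 2.1.** $P$ is an *$(\alpha,\varepsilon)$-randomized policy cover* for layer $h$ if $d^P(x)\ge\alpha\sup_\pi d^\pi(x)$ for every $x\in\mathcal X_h$ with $\sup_\pi d^\pi(x)\ge\varepsilon\|\mu_h^\star(x)\|$.

The support of such a $P$ is an $(\alpha,\varepsilon)$-policy cover in the sense of the main theorem of Mhammedi et al. (2023). We adopt their assumptions.

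**Assumption 2.2.** The learner knows a finite class $\Phi$ containing every $\phi_h^\star$, and $\|\phi(z)\|\le1$ for all $\phi\in\Phi$ and all $z$. For every $f:\mathcal X_{h+1}\to[0,1]$, the vector $w_f=\int f\mu^\star_{h+1}\,d\nu$ has norm at most $\sqrt d$.

**Additional preliminaries.** The *backup* of $f$ is
$$\mathcal Pf(z)=\mathbb E[f(x_{h+1})\mid z_h=z]=\phi_h^\star(z)^\top w_f .$$
Let $\operatorname{clip}$ denote projection onto $[0,1]$, and define
$$\mathcal G_0=\{\phi^\top w:\phi\in\Phi,\ \|w\|\le2\sqrt d\},\qquad \mathcal G=\{\operatorname{clip}(g):g\in\mathcal G_0\},$$
$$\mathcal F_0=\{x\mapsto\max_a\phi(x,a)^\top\theta:\phi\in\Phi,\ \|\theta\|\le1\}.$$
The classes $\mathcal G_0$ and $\mathcal F_0$ are the regression and discriminator classes of VoX. If $|f|\le1$ then $\|w_f\|\le2\sqrt d$, so $\mathcal Pf\in\mathcal G_0$. If $0\le f\le1$ then also $\mathcal Pf\in\mathcal G$.

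A class is *simple* if, for each $\zeta\in(0,1)$, it has a sup-norm $\zeta$-net of log-cardinality $O(\log|\Phi|+d\log(2dH/\zeta))$. The three classes above are simple. So is the image of $O(1)$ simple classes under a fixed map that is $\mathrm{poly}(d,H)$-Lipschitz in sup norm. The notation $\widetilde O$ hides polylogarithms of $A,d,H,\beta$ and $1/\varepsilon$.

## 3 EnvEx: Algorithm and Main Results

### 3.1 Challenges and Related Work

Global optimism gives good statistical rates in Low-Rank MDPs (Jiang et al., 2017; Jin et al., 2021; Chen et al., 2022; Xie et al., 2023). It requires optimizing over a version space whose constraints couple all layers. Model-based algorithms avoid this by fitting transition densities (Agarwal et al., 2020; Uehara et al., 2022; Cheng et al., 2023; Huang et al., 2026).

The closest model-based work is Huang and Cheng (2026). They measure uncertainty at $z$ by the largest fitted backup, at $z$, of a function whose backups are small on past data. They analyze this quantity through $\ell_1$ sensitivities. Our bonus approximates a model-free counterpart of it. Without a fitted kernel, however, each backup needs its own regression, and the supremum runs over infinitely many functions.

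Efficient model-free methods learn features by repeatedly selecting a discriminator that the current features predict poorly (Modi et al., 2024; Zhang et al., 2022; Mhammedi et al., 2023). We keep this idea. These methods control additive errors, which leads to a rate of $1/\varepsilon^2$ or worse. The rate $1/\varepsilon$ requires relative errors, and these must not compound across layers.

### 3.2 The EnvEx Algorithm

Call a nonnegative function of the state a *test*, and call it *rare* if its mean under the current data distribution is small. The routine Explore grows a mixture of policies until no policy can give a rare test a large mean.

**Parameters.** For a target layer $h\le H-1$, set
$$p_h=\frac{\varepsilon}{8d},\qquad p_j=p:=\frac{\varepsilon}{2500dH}\quad(0\le j<h),\qquad \eta=\frac1{2000dH}.$$
Given a sample size $n$, set
$$T=\lceil100\eta^{-1}\log(n+1)\rceil,\qquad \Delta=\frac{c_1\beta\log^3(2ndH)}{n}.$$
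Let $K$ be the least positive integer with $2^K>(1+4Kn^2)^d$. Then $d\le K=O(d\log(2nd))$. The remaining parameters depend on the mode.

| Mode | $\gamma$ | $\lambda$ | $B$ | $\kappa$ | $n$ is the least integer with |
|---|---|---|---|---|---|
| log | $1/(10H)$ | $0$ | $1$ | $p/(4A)$ | $(K+H)\Delta\le c_0\kappa$ |
| square | $0$ | $dp$ | $\sqrt d$ | $p/(8A^2)$ | $dK\Delta\le c_0\min\{p^2,\lambda\kappa\}$ |

Here $c_1$ is a sufficiently large absolute constant and $c_0$ a sufficiently small one.

**Regression.** Let $\mathcal D$ consist of $n$ transitions $(z,x')$, with empirical mean $\widehat{\mathbb E}$. The routine $\mathrm{Fit}(\mathcal D,f)$ minimizes $\widehat{\mathbb E}\,\ell(g(z),f(x'))$ over $g$.

- In log mode, $g\in\mathcal G$ and $\ell(u,y)=u-(y+\frac1n)\log(u+\frac1n)$.
- In square mode, $g\in\mathcal G_0$ and $\ell(u,y)=(u-y)^2$. The minimizer is then truncated to $[-1,1]$.

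**Algorithm 1: $\mathrm{Explore}(h,\mathcal F,\varepsilon)$.** Let $q$ be the point mass on $\pi_{\rm unif}$. For $t=1,\dots,T$:

1. Set $P_0=q$ and $P_j=\frac12q+\frac12(P_{j-1}\circ_j\pi_{\rm unif})$ for $1\le j\le h$. Set $V_{h+1}=0$ and $\mathcal F_{h+1}=\mathcal F$.
2. For $j=h,\dots,1$, draw a fresh sample $\mathcal D$ of $n$ transitions $(z_j,x_{j+1})$ from $P_j$, and set
$$b_j=\mathrm{Envelope}(\mathcal D,\mathcal F_{j+1},p_j),\qquad \tilde v_j=(1+\gamma/3)\,\mathrm{Fit}(\mathcal D,V_{j+1})+\lambda/2,$$
$$Q_j=\operatorname{clip}(\tilde v_j+b_j),\qquad V_j=\max_aQ_j(\cdot,a).$$
In log mode, set $\mathcal F_j=\{\max_a(g-Q_j)_+(\cdot,a):g\in\mathcal G\}$. In square mode, set $\mathcal F_j=\mathcal F_0$.
3. If the mean of $V_1$ over $n$ fresh initial states is at most $0.8\varepsilon$, return $P_h$.
4. Let $\pi_t$ be greedy for $Q_1,\dots,Q_h$, and update $q\leftarrow(1-\eta)q+\eta\,\delta_{\pi_t}$.

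**Envelopes.** The bonus $b_j$ should dominate the backup of every rare test. Backups lie in a $d$-dimensional space, so it suffices to fit $K=\widetilde O(d)$ well-chosen ones and take linear combinations.

**Algorithm 2: $\mathrm{Envelope}(\mathcal D,\mathcal F_{j+1},p_j)$.** Given the fits $\hat g=(\hat g_1,\dots,\hat g_{k-1})$, define
$$b^{(k)}(z)=\min\Big\{1,\ \max\big\{c^\top\hat g(z):\|c\|\le B,\ \widehat{\mathbb E}|c^\top\hat g|\le1.3p_j\big\}\Big\},\tag{1}$$
with $b^{(1)}=0$. For $k=1,\dots,K$, choose $f_k$ as follows and set $\hat g_k=\mathrm{Fit}(\mathcal D,f_k)$.

- *Log mode.* Draw $\lceil n/K\rceil$ fresh transitions from $P_j$, with mean $\widehat{\mathbb E}_k$. Let $\omega_g=\operatorname{clip}(n(g-1.2b^{(k)}))$. Take $f_k$ from a solution of
$$\max\Big\{\widehat{\mathbb E}_k\big[\omega_g(z)\big(f(x')-1.1b^{(k)}(z)\big)\big]:\ g\in\mathcal G,\ f\in\mathcal F_{j+1},\ \widehat{\mathbb E}f\le1.1p_j\Big\}.\tag{2}$$
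- *Square mode.* Let $f_k\in\mathcal F_0$ maximize
$$\min_{\|c\|\le1}\widehat{\mathbb E}\big(c^\top\hat g(z)-f(x')\big)^2-\min_{g\in\mathcal G_0}\widehat{\mathbb E}\big(g(z)-f(x')\big)^2.\tag{3}$$

Return $1.2\,b^{(K+1)}+\lambda/2$.

**Putting everything together.** EnvEx uses $\mathcal F=\{\max_ag(\cdot,a):g\in\mathcal G\}$ in log mode and $\mathcal F=\mathcal F_0$ in square mode. For layers 1 and 2 it outputs $\pi_{\rm unif}$. For each layer $h+2\le H$ it outputs $\mathrm{Explore}(h,\mathcal F,\varepsilon)\circ_{h+1}\pi_{\rm unif}$.

### 3.3 Main Guarantee for EnvEx

**Theorem 3.1 (Main theorem).** Let $\varepsilon,\delta\in(0,1)$, and suppose Assumption 2.2 holds. With probability at least $1-\delta$, EnvEx returns a $(\frac1{8Ad},\varepsilon)$-randomized policy cover for every layer. The number of episodes is

(a) $\widetilde O\big(Ad^2(d+H)H^4\beta/\varepsilon\big)$ in log mode;

(b) $\widetilde O\big((A^2+d)d^4H^5\beta/\varepsilon^2\big)$ in square mode.

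Each cover is supported on $\widetilde O(dH^2)$ policies, whereas VoX uses $d$. The coefficient $\frac1{8Ad}$ holds for the mixture itself, so the larger support does not increase downstream sample sizes.

**Theorem 3.2 (Lower bound for covers).** There are absolute constants $c,C>0$ such that the following holds. Let $A,d\ge2$, $\varepsilon\in(0,1)$, $H\ge C\log(Ad)$ and $N\ge(Ad)^C$. There is a class $\Phi$ with $|\Phi|\le dN$ and a family of MDPs satisfying Assumption 2.2 with this property. Any algorithm that uses at most
$$\frac{cAd\log N}{\varepsilon\log A}$$
episodes fails, with probability at least $1/2$ on some member, to return $(\frac1{8Ad},\varepsilon)$-randomized covers for all layers.

**Application to reward-based RL.** Explore accepts any simple test class in log mode. Taking the tests to be the errors of a planner gives the following result.

**Theorem 3.3 (Reward-free learning).** Suppose Assumption 2.2 holds, and let $\mathcal R_1,\dots,\mathcal R_H$ be simple classes of $[0,1]$-valued rewards. The procedure in Appendix G collects
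$$\widetilde O\Big(\frac{AdH^2\beta}{\varepsilon^2}+\frac{Ad^2(d+H)H^5\beta}{\varepsilon}\Big)$$
episodes without seeing a reward. With probability at least $1-\delta$, it then computes an $\varepsilon$-optimal policy, without further interaction, for every $r\in\prod_h\mathcal R_h$ whose optimal $Q$-function is at most one.

This covers any single reward function, as well as all normalized rewards linear in $\phi^\star$. The first term dominates when $\varepsilon\le1/(d(d+H)H^3)$.

For comparison, Huang and Cheng (2026, Theorem 10) prove the following. For $d\ge5$, $A\ge2$, $\varepsilon\le1$, $\delta\le1/16$ and sufficiently large $H$, there is a finite class $\Theta$ of kernels of rank at most $d$ on which $(\varepsilon,\delta)$-PAC learning, with known per-step rewards in $[0,1]$, requires
$$\Omega\Big(\frac{H^4dA\log|\Theta|}{(1+\log d)^2\varepsilon^2}\Big)$$
episodes. The features of $\Theta$ form a class with $|\Phi|\le|\Theta|$. After dividing rewards by $H$, this bound matches our first term up to logarithms and the additive $d$ in $\beta$.

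**Efficiency.** EnvEx makes $\widetilde O(d^2H^3)$ calls to Fit and to (2) or (3). Each call involves one layer of data and $O(1)$ members of $\Phi$. All other computation is polynomial, where we treat the convex program (1) as solved exactly.

In square mode, Fit is VoX's regression problem and (3) is its discriminator-selection problem. The one difference is that the frozen feature map in (3), which is not optimized, is a known vector of fits rather than a member of $\Phi$. VoX's multi-task feature-selection step is not needed.

In log mode, (2) is a single maximization with one constraint and no inner minimization. We do not claim that it reduces to VoX's oracle. Theorem 3.3 also uses a weighted least-squares oracle with truncated predictions.

**Analysis and proof techniques.** The bonus at layer $j$ fails to be optimistic on a small part of the data. In log mode, the shortfall is itself a rare test, so the bonus at layer $j-1$ accounts for it. In square mode the same happens one layer later. The mass of the shortfall is therefore reset at each layer, and no truncated MDP is needed. In the other direction, each bonus is bounded by an $\ell_1$ sensitivity of the true features, and a determinant argument shows that these sensitivities cannot stay large.

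## 4 Discussion

Covers can be learned at rate $1/\varepsilon$, so exploration becomes a lower-order cost in reward-free learning. Three gaps remain. The upper and lower bounds for covers differ in $d$ and $H$. Theorem 3.3 is sharp only for small $\varepsilon$ and $\log|\Phi|\gtrsim d$. We also do not know whether least-squares oracles alone can achieve the rate $1/\varepsilon$.

## Appendix A: Additional Related Work

**First-order bounds.** Jin et al. (2020) build tabular covers at rate $1/\varepsilon$. Using a logarithmic loss to obtain relative errors follows Foster and Krishnamurthy (2021) and Ayoub et al. (2024).

**Design and planning.** The update of $q$ is a Frank–Wolfe step, as in Hazan et al. (2019) and an intermediate version of VoX. Lemma C.3 is a discounted form of the online Lewis-weight bound (Cohen and Peng, 2015; Woodruff and Yasuda, 2022). Discounting removes a logarithm from the coverage coefficient. Modi et al. (2024) also use an elliptical potential to bound the number of discriminators. Appendix G uses variance weighting (Zhou et al., 2021) and a total-variance argument (Azar et al., 2017).

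**Oracles.** Rohatgi and Foster (2025) give cryptographic evidence that ordinary realizable regression does not suffice for exploration in Low-Rank MDPs.

## Appendix B: Organization of the Appendix

Appendix C collects tools. Appendices D and E analyze Fit and Envelope. Appendices F, G and H prove Theorems 3.1, 3.3 and 3.2, respectively.

Each sample in Explore is drawn after its distribution and the relevant function classes are fixed. We apply concentration conditionally on the past, with failure probability $\delta/\mathrm{poly}(n,d,H)$ each time. A union bound makes all these events hold, for one call to Explore, with probability at least $1-\delta/(2H)$. We work on this event. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$.

## Appendix C: Analysis Tools

**Lemma C.1 (Relative deviations).** Let $\mathcal U$ be a class of $[0,1]$-valued functions with a sup-norm $1/n$-net of log-cardinality $O(\beta\log(2ndH))$. For $n$ i.i.d. samples and all $u\in\mathcal U$,
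$$\widehat{\mathbb E}u\le1.01\,\mathbb Eu+\Delta,\qquad \mathbb Eu\le1.01\,\widehat{\mathbb E}u+\Delta .$$
The same holds with $K\Delta$ in place of $\Delta$ if the log-cardinality is $K$ times larger, or if there are only $\lceil n/K\rceil$ samples.

*Proof.* Apply Bernstein's inequality on the net, using $\operatorname{Var}u\le\mathbb Eu$, and then AM–GM. The additive term is in fact $O(\Delta/c_1)$, or $O(K\Delta/c_1)$ in the two variants. ∎

The net condition holds for any fixed function of $O(1)$ members of simple classes that is Lipschitz or $\frac12$-Hölder with constant $\mathrm{poly}(n,d,H)$.

**Lemma C.2 (A redundant vector).** Let $w_1,\dots,w_K\in\mathbb R^d$ have norm at most $2\sqrt d$. There are $k\le K$ and $\|c\|\le1$ with $\|w_k-\sum_{l<k}c_lw_l\|\le1/n$.

*Proof.* Let $\Lambda_k=n^{-2}I+\sum_{l<k}w_lw_l^\top$. If $w_k^\top\Lambda_k^{-1}w_k>1$ for every $k$, then
$$2^K\le\det\Lambda_{K+1}/\det\Lambda_1\le(1+4Kn^2)^d,$$
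contrary to the choice of $K$. So some $k$ has $w_k^\top\Lambda_k^{-1}w_k\le1$. Put $y=\Lambda_k^{-1}w_k$ and $c_l=w_l^\top y$. Then $w_k-\sum_{l<k}c_lw_l=y/n^2$ and $\|c\|^2+\|y\|^2/n^2\le1$. ∎

Within a round, write $\mathbb E_j=\mathbb E^{P_j}$. By the definition of $P_j$, every $u\ge0$ on layer $j$ satisfies
$$\mathbb E^qu\le2\,\mathbb E_ju,\qquad \mathbb E_{j-1}\max_au(x_j,a)\le2A\,\mathbb E_ju.\tag{4}$$
Define the *sensitivity*
$$S_j(z)=\sup_{w\ne0}\frac{|\phi_j^\star(z)^\top w|}{\mathbb E^q|\phi_j^{\star\top}w|+\|w\|/n}.$$
By (4), for every $w$,
$$|\phi_j^\star(z)^\top w|\le S_j(z)\big(2\,\mathbb E_j|\phi_j^{\star\top}w|+\|w\|/n\big).\tag{5}$$
Let $q_t$ be the mixture at the start of round $t$, and let $s_{j,t}=\mathbb E^{\pi_t}S_j(z_j)$, with $S_j$ computed from $q_t$.

**Lemma C.3 (Sensitivity potential).** For any policies $\pi_1,\dots,\pi_T$, some $t$ satisfies $s_{h,t}\le1.1d$ and $\sum_{j<h}s_{j,t}\le17dH$.

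*Proof.* Fix $j$, write $\phi=\phi_j^\star(z_j)$, and let $N_t(w)=\mathbb E^{q_t}|\phi^\top w|+\|w\|/n$. With the convention $0/0=0$, define
$$\Sigma_1=n^{-2}I,\qquad\Sigma_{t+1}=(1-\eta)^2\Big(\Sigma_t+2\eta\,\mathbb E^{\pi_t}\frac{\phi\phi^\top}{\|\phi\|_{\Sigma_t^{-1}}}\Big).$$
We claim that $\|w\|_{\Sigma_t}\le N_t(w)$. This is clear for $t=1$. Since $|\phi^\top w|\le\|\phi\|_{\Sigma_t^{-1}}\|w\|_{\Sigma_t}$, induction gives
$$\|w\|_{\Sigma_{t+1}}^2\le(1-\eta)^2\big(N_t(w)+\eta\,\mathbb E^{\pi_t}|\phi^\top w|\big)^2\le N_{t+1}(w)^2 .$$

The claim implies $s_{j,t}\le\mathbb E^{\pi_t}\|\phi\|_{\Sigma_t^{-1}}$ and $\Sigma_{T+1}\preceq(1+1/n)^2I$. Use $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, and telescope $\log\det\Sigma_t$:
$$\frac1T\sum_t\log(1+2\eta s_{j,t})\le2d\log\frac1{1-\eta}+\frac{2d\log(n+1)}T\le1.011\cdot2\eta d .$$

Let $\bar s_{j,t}=\min\{s_{j,t},20dH\}$. Since $\log(1+x)\ge0.99x$ on $[0,0.02]$, the average of $\bar s_{j,t}$ over $t$ is at most $1.03d$. Hence some $t$ has
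$$\bar s_{h,t}+\frac1{15H}\sum_{j<h}\bar s_{j,t}\le1.1d.$$
For this $t$ every $\bar s_{j,t}$ is below $20dH$, so it equals $s_{j,t}$. ∎

## Appendix D: Generic Guarantee for Fit

Let $D(u,v)=(\sqrt u-\sqrt v)^2$ in log mode and $D(u,v)=(u-v)^2$ in square mode. In log mode, for $\tau\in(0,1]$,
$$|u-v|\le2\sqrt{vD}+D\le\tau v+2D/\tau,\tag{6}$$
and likewise with $u$ and $v$ exchanged.

**Lemma D.1.** Let $\mathcal F$ be simple, with values in $[0,1]$ in log mode and $[-1,1]$ in square mode. The following hold for all $f\in\mathcal F$, with $v=\mathcal Pf$.

(a) The fit $\hat g=\mathrm{Fit}(\mathcal D,f)$ satisfies $\widehat{\mathbb E}D(\hat g,v)\le\Delta$ and $\mathbb ED(\hat g,v)\le\Delta$.

(b) In square mode, let $u$ lie in $\mathcal G_0$, or be a linear combination of at most $K$ truncated members of $\mathcal G_0$ with coefficient norm at most one. Then
$$\Big|\widehat{\mathbb E}\big[(u-f)^2-(v-f)^2\big]-\widehat{\mathbb E}(u-v)^2\Big|\le\tfrac12\widehat{\mathbb E}(u-v)^2+K\Delta.$$

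*Proof.* For a predictor $u$, decompose
$$\ell(u,f)-\ell(v,f)=\bar\ell-(f-v)\chi,$$
where $\bar\ell$ and $\chi$ depend only on $z$. Condition on the sampled $z$'s. The variables $f(x')-v(z)$ are then independent, centered and bounded.

In square mode, $\bar\ell=(u-v)^2$ and $\chi=2(u-v)$, so $\chi^2=4\bar\ell$.

In log mode, put $u'=u+1/n$ and $v'=v+1/n$. Then $\chi=\log(u'/v')$ and $|\chi|\le\log(n+1)$. With $s=\sqrt{u'/v'}$, the inequality $\log s\le s-1$ gives
$$\bar\ell=u'-v'-v'\chi\ge(\sqrt{u'}-\sqrt{v'})^2.$$
Also $\operatorname{Var}(f\mid z)\le v'$ and $|\log s|\le|s-1|(1+|\log s|)$. So the conditional variance of $(f-v)\chi$ is at most $4(1+\log(n+1))^2\bar\ell$.

Apply Hoeffding's inequality in square mode and Bernstein's in log mode. All terms are $\mathrm{poly}(n,d)$-Lipschitz in $(u,f)$, so a union bound over nets gives
$$|\widehat{\mathbb E}(f-v)\chi|\le\tfrac12\widehat{\mathbb E}\bar\ell+O(\Delta/c_1)$$
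uniformly. For $K$-term combinations, the additive term is $K$ times larger. This proves (b).

Since $v$ lies in the regression class, the minimizer has $\widehat{\mathbb E}\bar\ell=O(\Delta/c_1)$. In log mode $D\le2\bar\ell+2/n$, and in square mode truncation only decreases $D$. This gives the empirical bound in (a). The proof of Lemma C.1, applied to $D/4$, gives the population bound. ∎

**Corollary D.2.** In every round of Explore,
$$\mathbb E_j(\mathcal PV_{j+1}-\tilde v_j)_+\le\kappa,\qquad\mathbb E_j\big(\tilde v_j-(1+\gamma)\mathcal PV_{j+1}-\lambda\big)_+\le\kappa .$$

*Proof.* In log mode, (6) with $\tau=\gamma/3$ bounds both integrands by $120H\cdot D$. In square mode, AM–GM bounds both by $D/(2\lambda)$. Now use Lemma D.1(a) and the choice of $n$. ∎

## Appendix E: Generic Guarantee for Envelope

A test on layer $j+1$ is *admissible* if it belongs to $\mathcal F_{j+1}$ (log mode), or if it is a $[0,1]$-valued member of $\sqrt d\,\mathcal F_0$ (square mode). In log mode we require $\mathcal F_{j+1}$ to be simple, $[0,1]$-valued, and to contain $0$. The classes built by Explore have these properties, because $Q_{j+1}$ is fixed before the layer-$j$ sample is drawn.

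**Proposition E.1.** The output $b$ of Envelope satisfies:

(i) $\mathbb E_j(\mathcal Pf-b)_+\le\kappa$ for every admissible $f$ with $\mathbb E_jf\le p_j$;

(ii) $\mathbb E_j(b-4p_jS_j-\lambda)_+\le\kappa$.

*Proof.* Write $\mathbb E=\mathbb E_j$, and set
$$v_l=\mathcal Pf_l,\qquad e_l=\hat g_l-v_l,\qquad \mathsf D=\sum_{l\le K}D(\hat g_l,v_l).$$
Let $v$ and $e$ be the corresponding vectors. Lemma D.1 is uniform in $f$, so $\widehat{\mathbb E}\mathsf D$ and $\mathbb E\mathsf D$ are at most $K\Delta$. We pad coefficient vectors with zeros, which shows that $b^{(k)}$ increases with $k$. Call $c$ *feasible* if it meets the constraints in (1).

**Step 1: Errors on the sample.** We show that
$$\widehat{\mathbb E}|c^\top e|\le0.01p_j\quad\text{whenever }\|c\|\le B.\tag{7}$$
In square mode the left side is at most $\sqrt{dK\Delta}$, which suffices.

In log mode, the constraint in (2) and Lemma C.1 give $\mathbb Ev_l=\mathbb Ef_l\le1.12p_j$. A second application gives $\widehat{\mathbb E}v_l\le1.14p_j$. By (6) and Cauchy–Schwarz, the left side of (7) is at most $\sqrt K\,(2\sqrt{1.14p_j\Delta}+\Delta)$. This suffices because $K\Delta\le c_0p_j$. In particular, the coordinate vectors are feasible in log mode.

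**Step 2: Proof of (ii).** Let $c$ be feasible. By (7), $\widehat{\mathbb E}|c^\top v|\le1.31p_j$. The function $|c^\top v|/(B\sqrt K)$ lies in the simple class $\{\min\{1,|g|\}:g\in\mathcal G_0\}$. Lemma C.1 therefore gives
$$\mathbb E|c^\top v|\le1.01\cdot1.31p_j+B\sqrt K\Delta\le1.4p_j.$$
Moreover $c^\top v=\phi_j^{\star\top}w$ with $\|w\|/n\le2B\sqrt{Kd}/n\le0.2p_j$. By (5),
$$|c^\top v|\le3p_jS_j .\tag{8}$$
It follows that $b^{(K+1)}\le3p_jS_j+B\|e\|$.

In log mode, (8) applied to coordinate vectors gives $\max_lv_l\le3p_jS_j$. By (6),
$$\|e\|\le2\sqrt{\mathsf D\max_lv_l}+\mathsf D\le0.03p_jS_j+101\mathsf D.$$
Thus $b\le4p_jS_j+122\mathsf D$.

In square mode, $1.2\sqrt d\|e\|\le\lambda/2+d\mathsf D/\lambda$. Thus $b\le4p_jS_j+\lambda+d\mathsf D/\lambda$.

In both modes, (ii) follows by taking expectations.

**Step 3: A redundant iteration.** Apply Lemma C.2 to $w_{f_1},\dots,w_{f_K}$. It gives $k\le K$ and $\|c^\circ\|\le1$, supported on indices below $k$, such that
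$$|v_k-c^{\circ\top}v|\le1/n\quad\text{everywhere}.\tag{9}$$
We show that the search objective is small at this iteration, and deduce (i).

**Step 4: Proof of (i) in log mode.** By (7) and (9), $\widehat{\mathbb E}|c^{\circ\top}\hat g|\le1.15p_j+1/n$, so $c^\circ$ is feasible. Also $\hat g_l\le b^{(k)}$ for $l<k$. By (6), with the roles exchanged, $|c^{\circ\top}e|\le0.01b^{(k)}+101\mathsf D$. Since $v_k\le1$, we obtain
$$v_k\le1.01b^{(k)}+101\mathsf D+1/n.\tag{10}$$

The function $b^{(k)}$ is fixed before the $k$th search sample is drawn. Lemma C.1 thus applies to that sample for the classes $\{\omega_gf\}$ and $\{\omega_gb^{(k)}\}$. Let $J$ be the optimal value of (2), attained at $(f_k,g)$. By (10),
$$J\le1.01\,\mathbb E\big[\omega_g(v_k-1.01b^{(k)})\big]+3K\Delta=O(K\Delta).$$

Now let $f$ be admissible with $\mathbb Ef\le p_j$. By Lemma C.1 it meets the constraint in (2). Choose $g=\mathcal Pf\in\mathcal G$. Then
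$$\mathbb E(\mathcal Pf-1.2b^{(k)})_+\le\mathbb E\big[\omega_g(f-1.2b^{(k)})\big]+\frac1n\le1.01J+4K\Delta.$$
The last step uses Lemma C.1 and $1.2/1.01\ge1.01\cdot1.1$. The right side is $O(K\Delta)\le\kappa$, and $b\ge1.2b^{(k)}$.

**Step 5: Proof of (i) in square mode.** For $f\in\mathcal F_0$, let
$$\mathrm{err}(f)=\min_{\|c\|\le1}\widehat{\mathbb E}(c^\top\hat g-\mathcal Pf)^2,$$
using the first $k-1$ fits. By Lemma D.1(b) and $\mathcal Pf\in\mathcal G_0$, the objective (3) lies between $\frac12\mathrm{err}(f)-K\Delta$ and $\frac32\mathrm{err}(f)+2K\Delta$. By (9), $\mathrm{err}(f_k)\le2\widehat{\mathbb E}\mathsf D+2/n^2=O(K\Delta)$. Since $f_k$ maximizes (3), every $f\in\mathcal F_0$ has $\mathrm{err}(f)=O(K\Delta)$.

Let $f$ be admissible with $\mathbb Ef\le p_j$. Scaling by $\sqrt d$ gives $\|c\|\le\sqrt d$ such that $\xi=c^\top\hat g-\mathcal Pf$ has $\widehat{\mathbb E}\xi^2=O(dK\Delta)$. This $c$ is feasible, because
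$$\widehat{\mathbb E}|c^\top\hat g|\le\widehat{\mathbb E}\mathcal Pf+\widehat{\mathbb E}|\xi|\le1.01p_j+\Delta+O(\sqrt{dK\Delta})\le1.3p_j.$$
Hence
$$\mathcal Pf\le b^{(k)}+\min\{1,|\xi|\}\le b+\min\{1,\xi^2\}/(2\lambda).$$
Lemma C.1 for $K$-term classes gives $\mathbb E\min\{1,\xi^2\}=O(dK\Delta)\le\lambda\kappa$. ∎

## Appendix F: Analysis: Proof of Theorem 3.1

### F.1 Proof Strategy

Both upper bounds in the paper follow from one statement about Explore.

**Theorem F.1.** In log mode, let $\mathcal F$ be any simple class of $[0,1]$-valued functions on $\mathcal X_{h+1}$ containing $0$. In square mode, let $\mathcal F=\mathcal F_0$. Then $\mathrm{Explore}(h,\mathcal F,\varepsilon)$ uses at most $4HTn$ episodes. With probability at least $1-\delta/(2H)$, it returns $P$ such that every admissible $f$ satisfies
$$\mathbb E^Pf\le\frac{\varepsilon}{8d}\quad\Longrightarrow\quad\sup_\pi\mathbb E^\pi f<\varepsilon.$$

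We first show that $V_1$ is optimistic for all rare tests at once. We then show that $V_1$ is small in some round.

### F.2 Optimism

**Lemma F.2.** In every round, each admissible $f$ with $\mathbb E_hf\le p_h$ satisfies $\sup_\pi\mathbb E^\pi f\le\mathbb E_0V_1+2p$.

*Proof.* Let $V_{h+1}^\star=f$, $Q_j^\star=\mathcal PV_{j+1}^\star\in\mathcal G$ and $V_j^\star=\max_aQ_j^\star$. Then $\sup_\pi\mathbb E^\pi f=\mathbb E_0V_1^\star$.

By backward induction we construct admissible tests $f_j$ and functions $R_j:\mathcal X_j\to[0,1]$ with
$$V_j^\star\le V_j+f_j+R_j,\qquad\mathbb E_{j-1}f_j\le p_{j-1},\qquad\mathbb E_{j-1}R_j\le4A\kappa,\tag{11}$$
and with $R_j=0$ in log mode. Start from $f_{h+1}=f$ and $R_{h+1}=0$.

Suppose (11) holds at $j+1$. Put
$$y=\min\big\{1,\ (\mathcal PV_{j+1}-\tilde v_j)_++(\mathcal Pf_{j+1}-b_j)_+\big\}.$$
Corollary D.2 and Proposition E.1(i) give $\mathbb E_jy\le2\kappa$. By (4), $\mathbb E_{j-1}\max_ay\le4A\kappa$. Since $Q_j^\star\le1$,
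$$Q_j^\star\le Q_j+y+\mathcal PR_{j+1}.$$

In log mode, take $R_j=0$ and $f_j=\max_a(Q_j^\star-Q_j)_+\in\mathcal F_j$. Then $f_j\le\max_ay$, so $\mathbb E_{j-1}f_j\le4A\kappa=p$.

In square mode, take $R_j=\max_ay$ and $f_j=\max_a\mathcal PR_{j+1}$. This test is admissible because $\|w_{R_{j+1}}\|\le\sqrt d$. By (4),
$$\mathbb E_{j-1}f_j\le2A\,\mathbb E_jR_{j+1}\le8A^2\kappa=p.$$

This proves (11). The lemma is its case $j=1$. ∎

### F.3 Bounding the Optimistic Value

**Lemma F.3.** In round $t$, with $\pi_t$ the greedy policy,
$$\mathbb E_0V_1\le e^{0.1}\Big(4p_hs_{h,t}+7p\sum_{j<h}s_{j,t}+p+2H\lambda\Big).$$

*Proof.* Define
$$u_j=\big(Q_j-(1+\gamma)\mathcal PV_{j+1}-4p_jS_j-2\lambda\big)_+\in[0,1].$$
Corollary D.2 and Proposition E.1(ii) give $\mathbb E_ju_j\le2\kappa$. By (4), $\bar u_j=\max_au_j$ has $\mathbb E_{j-1}\bar u_j\le p$.

For $j=1$ this gives $\mathbb E^{\pi_t}u_1\le p$. For $j\ge2$, (5) gives
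$$\mathcal P\bar u_j\le(2p+\sqrt d/n)S_{j-1}\le3pS_{j-1},$$
so $\mathbb E^{\pi_t}u_j\le3p\,s_{j-1,t}$. Since $\pi_t$ is greedy,
$$\mathbb E^{\pi_t}V_j\le(1+\gamma)\,\mathbb E^{\pi_t}V_{j+1}+4p_js_{j,t}+2\lambda+\mathbb E^{\pi_t}u_j.$$
Unroll this inequality and use $(1+\gamma)^H\le e^{0.1}$. ∎

### F.4 Concluding the Proof of Theorem 3.1

*Proof of Theorem F.1.* Suppose Explore never returns. In the round given by Lemma C.3, Lemma F.3 yields
$$\mathbb E_0V_1\le e^{0.1}(0.55\varepsilon+122dHp)\le0.67\varepsilon.$$
By Lemma C.1, the stopping test passes in that round, a contradiction.

When the test passes, Lemma C.1 gives $\mathbb E_0V_1\le0.82\varepsilon$. Lemma F.2 then gives $\sup_\pi\mathbb E^\pi f\le0.82\varepsilon+2p<\varepsilon$. Finally $K\le n$, so each round uses at most $3hn+n$ episodes. ∎

*Proof of Theorem 3.1.* The uniform policy covers layers 1 and 2 with coefficients $1$ and $1/A$. For layer $h+2$, let $P$ be the output of Explore. States with $\mu_{h+2}^\star(y)=0$ have zero occupancy, so fix $y\in\mathcal X_{h+2}$ with $\mu^\star_{h+2}(y)\neq0$ and
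$$M:=\sup_\pi d^\pi(y)\ge\varepsilon\|\mu_{h+2}^\star(y)\|.$$

Let $\theta=\varepsilon\mu_{h+2}^\star(y)/M$ and $f=\max_a\phi_{h+1}^\star(\cdot,a)^\top\theta$. Since $\|\theta\|\le1$ and transition densities are nonnegative, $f$ is admissible in both modes. By construction $\sup_\pi\mathbb E^\pi f=\varepsilon$. Theorem F.1 therefore forces $\mathbb E^Pf>\varepsilon/(8d)$, and
$$d^{P\circ_{h+1}\pi_{\rm unif}}(y)\ge\frac{M}{A\varepsilon}\,\mathbb E^Pf>\frac{M}{8Ad}.$$

A union bound over $h$ proves the coverage claim. The total number of episodes is at most $4H^2Tn=\widetilde O(dH^3n)$. The parameter choices give
$$n=\widetilde O\Big(\frac{AdH(d+H)\beta}{\varepsilon}\Big)\ \text{ in log mode},\qquad n=\widetilde O\Big(\frac{(A^2+d)d^3H^2\beta}{\varepsilon^2}\Big)\ \text{ in square mode}.\qquad∎$$

## Appendix G: Application to Reward-Based RL

We prove Theorem 3.3, using log mode throughout. Put $\varepsilon_0=\varepsilon/24$. For $g\in\mathcal G$, let $\Pi_g$ denote pointwise projection onto $[g-H^{-3/2},\,g+H^{-3/2}]$.

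**Exploration.** Let $\mathcal F^{\rm rf}$ consist of the functions
$$x\mapsto\max_a\Big(|\Pi_{g_1}g_2-g_3|-\varepsilon_0\big((g_4-g_3^2)_++2/H\big)\Big)_+(x,a),\qquad g_1,\dots,g_4\in\mathcal G.$$
This class is simple, $[0,1]$-valued, and contains $0$. Let $P^{(1)}$ be arbitrary, and let $P^{(h)}=\mathrm{Explore}(h-1,\mathcal F^{\rm rf},\varepsilon_0/H)$ for $2\le h<H$.

In the rest of this appendix, $n$ is the least integer for which $\Delta=c_1\beta\log^3(2ndH)/n$ satisfies
$$\Delta\,(\varepsilon_0^{-1}+H^{3/2})\le\frac{c_0\varepsilon_0}{AdH}.\tag{12}$$
For each $h<H$, draw a sample $\mathcal D_h$ of $n$ transitions from $P^{(h)}\circ_h\pi_{\rm unif}$. These samples cost $\widetilde O(AdH^2\beta/\varepsilon^2+AdH^{7/2}\beta/\varepsilon)$ episodes. The calls to Explore cost $\widetilde O(Ad^2(d+H)H^5\beta/\varepsilon)$.

**Planning.** Given $r$, set $\hat v_H=0$. Working backward, define $Q_h=\min\{1,r_h+\hat v_h\}$ and $V_h=\max_aQ_h$. For $h<H$, compute $\hat v_h$ from $V=V_{h+1}$ as follows:
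$$m_1=\mathrm{Fit}(\mathcal D_h,V),\qquad m_2=\mathrm{Fit}(\mathcal D_h,V^2),\qquad\hat\sigma^2=(m_2-m_1^2)_++1/H,$$
$$\hat g\in\arg\min_{g\in\mathcal G}\widehat{\mathbb E}\,\frac{(\Pi_{m_1}g(z)-V(x'))^2}{\hat\sigma^2(z)},\qquad\hat v_h=\Pi_{m_1}\hat g.$$
Output the greedy policy $\hat\pi$.

Write $v_h=\mathcal PV_{h+1}$ and $\sigma_h^2=\mathcal P(V_{h+1}^2)-v_h^2$.

**Lemma G.1.** With probability at least $1-\delta$, for all $r$, all $h<H$ and all $\pi$,
$$\mathbb E^\pi|\hat v_h-v_h|\le\varepsilon_0\big(\mathbb E^\pi\sigma_h^2+3/H\big).$$

*Proof.* Drop the index $h$, write $\Pi=\Pi_{m_1}$, and let $\mathbb E$ refer to the law of $\mathcal D_h$. The function $V$ is determined by $r_{h+1}$ and two members of $\mathcal G$, so it lies in a fixed simple class. All concentration bounds below are uniform over that class and over $m_1,m_2,g\in\mathcal G$. They hold for all layers with probability at least $1-\delta/2$.

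Let $\xi=2|m_1-v|+|m_2-\mathcal P(V^2)|$. Since $(u-u')^2\le4D(u,u')$ on $[0,1]$, Lemma D.1 shows that $\widehat{\mathbb E}\xi^2$ and $\mathbb E\xi^2$ are $O(\Delta)$. We also have $|\hat\sigma^2-1/H-\sigma^2|\le\xi\le1/H+H\xi^2$. Hence
$$\sigma^2\le\hat\sigma^2+H\xi^2,\qquad\hat\sigma^2\le\sigma^2+2/H+H\xi^2.\tag{13}$$

For $g\in\mathcal G$, set
$$U_g=(\Pi g-\Pi v)^2/\hat\sigma^2,\qquad\chi_g=2(\Pi g-\Pi v)/\hat\sigma^2.$$
Projection onto an interval satisfies $(\Pi g-v)^2-(\Pi v-v)^2\ge(\Pi g-\Pi v)^2$. So the weighted empirical loss of $g$ exceeds that of $v\in\mathcal G$ by at least $\widehat{\mathbb E}U_g-\widehat{\mathbb E}(V-v)\chi_g$.

We have $|\chi_g|\le4/\sqrt H$, so (13) gives $\sigma^2\chi_g^2\le4U_g+16\xi^2$. Bernstein's inequality, conditional on the sampled $z$'s, gives
$$\widehat{\mathbb E}(V-v)\chi_g\le\tfrac18\widehat{\mathbb E}\sigma^2\chi_g^2+O(\Delta)\le\tfrac12\widehat{\mathbb E}U_g+O(\Delta).$$
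Thus the minimizer has $\widehat{\mathbb E}U_{\hat g}=O(\Delta)$. Since $U_g\le4$, Lemma C.1 gives $\mathbb EU_{\hat g}=O(\Delta)$.

By AM–GM,
$$|\hat v-v|\le\sqrt{U_{\hat g}\hat\sigma^2}+\big(|v-m_1|-H^{-3/2}\big)_+\le\varepsilon_0\hat\sigma^2+U_{\hat g}/\varepsilon_0+H^{3/2}\xi^2.$$
Let $u=(|\hat v-v|-\varepsilon_0(\sigma^2+2/H))_+$. By (13) and then (12),
$$\mathbb Eu=O\big(\Delta(\varepsilon_0^{-1}+H^{3/2})\big)\le\frac{\varepsilon_0}{8AdH}.$$

The test $\max_au$ belongs to $\mathcal F^{\rm rf}$, and its mean under $P^{(h)}$ is at most $A\,\mathbb Eu\le\varepsilon_0/(8dH)$. For $h\ge2$, Theorem F.1 gives $\sup_\pi\mathbb E^\pi u\le\varepsilon_0/H$. For $h=1$ the same bound holds because the law of $x_1$ does not depend on the policy. ∎

*Proof of Theorem 3.3.* Fix $\pi$, and let $\mathcal E_\pi=\sum_{h<H}\mathbb E^\pi|\hat v_h-v_h|$. Since $V_h(x)\ge\hat v_h(x,a)$ for every $a$,
$$V_h^2-v_h^2\le2(V_h-v_h)_+\le2(V_h-v_h)+2|\hat v_h-v_h|.$$
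Telescoping twice gives
$$\sum_{h<H}\mathbb E^\pi\sigma_h^2\le1+\sum_{h<H}\mathbb E^\pi(V_h^2-v_h^2)\le3+2\mathcal E_\pi.$$
Lemma G.1 now gives $\mathcal E_\pi\le\varepsilon_0(6+2\mathcal E_\pi)$, so $\mathcal E_\pi\le12\varepsilon_0$.

Let $\pi^\star$ be optimal for $r$, with value $V^\star$. Since the optimal $Q$-function is at most one, at the action of $\pi^\star$ we have
$$(V_h^\star-V_h)_+\le\mathcal P(V_{h+1}^\star-V_{h+1})_++|\hat v_h-v_h|.$$
At the action of $\hat\pi$ we have
$$V_h-V_h^{\hat\pi}\le\mathcal P(V_{h+1}-V_{h+1}^{\hat\pi})+|\hat v_h-v_h|.$$
Both left sides vanish at layer $H$. Unrolling shows that the suboptimality of $\hat\pi$ is at most $\mathcal E_{\pi^\star}+\mathcal E_{\hat\pi}\le\varepsilon$. ∎

## Appendix H: Proof of Theorem 3.2

**Construction.** Let $m=d-1$ and $L=\lceil\log_{4/3}(16Ad)\rceil$. A deterministic binary tree first lets the agent choose a branch $i\in[m]$. The agent then enters that branch with probability $\varepsilon$. Otherwise it moves to a dead state, and it stays dead.

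Each branch has $L$ layers of live states $(i,\mathbf c)$. At each layer, the context $\mathbf c$ is drawn afresh and uniformly from $[A]^N$. Call an action at a live state a *trial*. A trial either survives to the next layer or leads to the dead state. Surviving all $L$ trials leads to a state $y_i$. Any later layers contain only the dead state.

In the null MDP, every trial survives with probability $1/A$. The MDP $M_{i,\theta}$, for $\theta\in[N]$, differs only on branch $i$. There a trial survives exactly when $a=\mathbf c_\theta$.

In the tree, use one-hot features of the next node. Elsewhere use $\phi=se_i+(1-s)e_d$, where $s$ is the probability of entering or surviving on branch $i$, and $s=0$ if the next state is surely dead. Under counting measure, take
$$\mu(i,\mathbf c)=A^{-N}e_i,\qquad\mu(y_i)=e_i,\qquad\mu(\text{dead})=e_d.$$
The family $\{M_{i,\theta}\}$ then satisfies Assumption 2.2 with $|\Phi|\le mN$. In $M_{i,\theta}$ we have $\sup_\pi d^\pi(y_i)=\varepsilon\|\mu(y_i)\|$, so a cover must satisfy $d^P(y_i)\ge\varepsilon/(8Ad)$.

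**One output serves few values of $\theta$.** Fix $i$ and a Markov policy. Let $\alpha_{l,\theta}$ be the probability, over a uniform context, that it plays $\mathbf c_\theta$ in the $l$th layer of branch $i$. The maps $\mathbf c\mapsto e_{\mathbf c_\theta}-\mathbf 1/A\in\mathbb R^A$ are orthogonal in $L^2$ and have norm at most one. Bessel's inequality gives
$$\sum_\theta(\alpha_{l,\theta}-1/A)^2\le1.$$
So for each $l$, at most 16 values of $\theta$ have $\alpha_{l,\theta}>3/4$. For all but $16L$ values of $\theta$, therefore, $\prod_l\alpha_{l,\theta}\le1/(16Ad)$.

Since $d^\pi(y_i)\le\varepsilon\prod_l\alpha_{l,\theta}$ in $M_{i,\theta}$, convexity gives, for any $P$,
$$\sum_\theta\Big(\frac{d^P_{M_{i,\theta}}(y_i)}{\varepsilon}-\frac1{16Ad}\Big)_+\le16L.$$
Hence $P$ is a valid cover for at most $256LAd$ values of $\theta$.

**The learner cannot narrow down $\theta$.** Let $k=\lfloor A\log N/(100\log A)\rfloor$. Suppose the learner uses at most $km/(40\varepsilon)$ episodes. In the null MDP, an episode contains at most $2\varepsilon$ trials in expectation. So some branch $i$ receives at most $k/20$ trials in expectation. Fix this $i$ and draw $\theta$ uniformly.

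In $M_{i,\theta}$, the posterior of $\theta$ is uniform on the set $I$ of indices consistent with the outcomes so far. A trial on branch $i$ with action $a$ survives with posterior probability
$$\varphi_a=|\{\theta\in I:\mathbf c_\theta=a\}|/|I|.$$
Couple this run maximally, step by step, with the null run. Stop at the first of the following events on branch $i$:

1. A $(k+1)$st trial begins.
2. More than $20k/A$ of the first $k$ trials have survived.
3. A context has $\max_a|\varphi_a-1/A|>N^{-1/8}$.
4. The two runs have different outcomes.

By Markov's inequality in the null run, events 1 and 2 each have probability at most $1/20$.

For large $C$ we have $N^{-1/8}\le1/(2A)$. Before stopping, a survival therefore multiplies $|I|$ by at least $1/(2A)$. A failure multiplies it by at least $1-3/(2A)\ge e^{-3/A}$. Thus
$$|I|\ge N(2A)^{-20k/A}e^{-3k/A}\ge\sqrt N.$$

A fresh context satisfies $\mathbb E\sum_a(\varphi_a-1/A)^2\le1/|I|$, so event 3 has probability at most $N^{-1/4}$ per trial. Event 4 has probability at most $N^{-1/8}$ per trial.

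Consequently the final set has $|I|\ge\sqrt N$, except with probability at most $0.1+2kN^{-1/8}$. The success probability, averaged over $\theta$, is at most
$$0.1+2kN^{-1/8}+\frac{256LAd}{\sqrt N}<\frac12$$
when $C$ is large. Finally, $km/(40\varepsilon)=\Omega\big(Ad\log N/(\varepsilon\log A)\big)$. ∎
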